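# Every Pointwise Selection Rule Can Need Exponentially Many Regions on a Two-Parameter Linear Program with a Constant Optimizer

Claude

*Autonomous unpublished manuscript*

**Abstract—** The minimum norm method makes the solution of a convex multiparametric quadratic program unique by choosing the optimizer from the current right-hand side alone. We bound what any such pointwise rule can achieve. A linear program with $q$ constraints is constructed on which every rule, continuous or not, needs $2^{\Omega(q)}$ affine laws for some two-dimensional parametrization that has a constant optimizer. The coefficients have exponentially many bits. For fixed $s\ge2$ parameters and $L$-bit data, the bound is $L^{s-1-o(1)}$. Two randomized rules limit how far this can be strengthened, for problems that have an affine optimizer on a simplex. With one parameter, a possibly discontinuous rule has at most $e^{\sqrt{8q}}$ expected regions. With $n$ variables, fixed $s$ and bounded optimal sets, a continuous piecewise affine rule has $(n+q)^{O(s)}L^s$ expected regions.

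**Index Terms—** Multiparametric programming, continuous selection, minimum norm solution, lower bounds, explicit model predictive control.

## I. INTRODUCTION

In explicit model predictive control, a multiparametric program is solved off-line and its optimizer is stored as a piecewise affine function [1]. The memory required is governed by the number of regions. When the optimizer is not unique, this number depends on which one is chosen.

Spjøtvold, Tøndel and Johansen [2], [3] choose the optimizer of least Euclidean norm. This removes all dependence on how the parameter space is explored, and gives a continuous function when the parameter enters only the constraints. Lexicographic perturbation [4] serves the same purpose. Both methods are *pointwise*: the choice at a parameter value depends only on the program to be solved there. So is every deterministic solver that is not warm started. We ask whether some other norm or tie-breaker could give this kind of uniqueness without creating many unnecessary regions.

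Exponential lower bounds are known for the value function of a parametric linear program [5] and for the solution path of a parametric quadratic program [6]. Closer to our question, Nemesch et al. [7] note that many bases may be needed although the optimal value is constant. Black and Xue [8] construct polytopes on which all coherent monotone paths are exponentially long, so that every generic *linear* tie-breaker fails on one family of parallel slices. These two results concern basic solutions, and do not apply to rules that may choose any point of the optimal set.

We prove a lower bound for all pointwise rules, on problems that have a constant optimizer (Theorem 2). With two parameters it is exponential in the number of constraints, and uses coefficients of exponential bit length. With a growing number of parameters, an exponential bound holds for coefficients of polynomial bit length.

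The bound also holds for randomized rules, and in that generality its restrictions are necessary. For problems with an affine optimizer on a simplex, one parameter allows a subexponential count (Proposition 1). If the optimal sets are bounded, then for fixed $s$ a continuous rule achieves a count polynomial in the input size (Theorem 3). The minimum norm method does not (Section V).

## II. PRELIMINARIES

### A. Problem setup

Consider the convex multiparametric quadratic program

$$\min_{x\in\mathbb R^n}\{\tfrac12x^THx+c^Tx \mid Ax\le b+S\theta\},\qquad \theta\in\Theta\subset\mathbb R^s, \tag{1}$$

where $H\succeq0$ and $A\in\mathbb R^{q\times n}$. The case $H=0$ is included. Write $X^*(\beta)$ for the optimal set when the right-hand side is $\beta$.

**Definition 1 (Selection rule):** A *pointwise selection rule*, or *rule*, for $(H,c,A)$ is a map $\sigma$ with $\sigma(\beta)\in X^*(\beta)$ whenever $X^*(\beta)\neq\emptyset$. It yields the optimizer function $\theta\mapsto\sigma(b+S\theta)$. A *random rule* is drawn once from a distribution that does not depend on $b$, $S$ or $\Theta$.

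**Definition 2 (One-region problem):** Problem (1) is a *one-region problem* if $\Theta$ is a full-dimensional simplex and a single affine function is optimal on all of $\Theta$.

The *number of laws* of an optimizer function is the least number of affine functions whose graphs cover its graph, possibly infinite. It bounds from below the number of regions in any representation, even with overlapping or nonconvex regions. Data are called *$L$-bit* if all numerators and denominators have at most $L$ bits.

### B. Known results

**Theorem 1 (Minimum norm rule):** The rule that selects the point of least norm in $X^*(\beta)$ is continuous and piecewise affine.

*Proof:* See [2, Theorems 4 and 5, Corollary 3(ii)], with $\theta=\beta$. ∎

Let $\mathcal N=\{x\mid Hx=0,\ c^Tx=0\}$. For any $x^0\in X^*(\beta)$ we have [9]

$$X^*(\beta)=\{x\in x^0+\mathcal N\mid Ax\le\beta\}. \tag{2}$$

We use two facts about a subspace $W\subset\mathbb R^q$ [10]. By Tucker's theorem, $W$ and $W^\perp$ contain nonnegative vectors with complementary supports. Also, every $w\in W$ is a sum of *circuits* (nonzero vectors of $W$ with minimal support) whose nonzero entries have the same signs as those of $w$. Directional derivatives of a separable function are additive over such sums. Hence a point maximizes a separable concave piecewise linear function on $(z+W)\cap\mathbb R^q_+$ if and only if no feasible circuit direction has a positive derivative.

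Finally, for a $C^1$ map $\Phi$ between open sets of equal dimension and a measurable $\chi\ge0$, the area formula [11] states that

$$\int\chi\,|\det D\Phi|=\int\sum_{p\in\Phi^{-1}(\eta)}\chi(p)\,d\eta .$$

## III. A LOWER BOUND FOR ALL RULES

We build two identical units, either of which can meet a common demand. The resources of one unit are fixed and suffice, while those of the other are the parameter. A pointwise rule cannot tell which unit is the fixed one, and using the other is expensive.

### A. Construction of a unit

The unit is a hyperbolic version of the reflection construction in [12], [13], with widely separated scales as in [14].

Fix $s,k\ge2$ and put

$$N=2^k,\qquad h=k(s-1),\qquad t=2^{h+3},\qquad \tau_r=t^{2^r-1}.$$

A *chain* with input $u_0=v_0\ge0$ has variables $u_r,v_r$ and constraints

$$u_r\ge u_{r-1},\qquad \tau_rv_r\ge u_{r-1},\qquad u_r+\tau_rv_r\ge\tau_rv_{r-1} \tag{3}$$

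for $r=1,\dots,k$. A *unit* consists of $s-1$ chains. The input of the first is a variable $\lambda\ge0$, and the input of each later chain is the variable $v_k$ of the preceding one. The *output* $y\in\mathbb R^s$ lists the variables $u_k$ of all chains, followed by $v_k$ of the last. The *pattern* of a point records which of the $h$ inequalities $u_r\ge\tau_rv_r$ hold.

Let $\mathcal J=\{0,\dots,N-1\}^{s-1}$. For $J=(j_1,\dots,j_{s-1})\in\mathcal J$, set $j_s=0$ and

$$e_a(J)=j_a-\sum_{i<a}j_i,\qquad \pi_J=(t^{e_1(J)},\dots,t^{e_s(J)}).$$

**Lemma 1:** The patterns can be indexed bijectively by $\mathcal J$ so that, for every $J$:

(i) some feasible point of the unit has $\lambda=1$ and $y=\pi_J$;

(ii) every feasible point with $\lambda\ge1/4$ and $y\le\pi_J$ has pattern $J$.

*Proof:* The order-preserving linear map $\rho_r(u,v)=(\tau_rv,u/\tau_r)$ sends $(t^j,t^{-j})$ to $(t^{j'},t^{-j'})$, where $j'=2^r-1-j$. Start at $j=0$ and apply either the identity or $\rho_r$ at step $r$. The $2^k$ choices produce each $j\in\{0,\dots,N-1\}$ exactly once. Let $u_r\ge\tau_rv_r$ stand for the choice of $\rho_r$. Doing so in every chain gives the indexing.

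Before step $r$ we have $j<2^{r-1}$, and hence $u\le\tau_rv$. Both choices therefore satisfy (3). Since (3) is homogeneous, (i) follows.

At any feasible point all variables are nonnegative, and (3) gives

$$(u_r,v_r)\ge\begin{cases}\frac12\rho_r(u_{r-1},v_{r-1})&\text{if }u_r\ge\tau_rv_r,\\ \frac12(u_{r-1},v_{r-1})&\text{otherwise.}\end{cases}$$

A point with pattern $J'$ thus has $y\ge2^{-h}\lambda\pi_{J'}$. The map $J\mapsto e(J)$ is injective and satisfies

$$\sum_{a<s}2^{-a}e_a(J)+2^{1-s}e_s(J)=0 .$$

So if $J'\ne J$, then $e_a(J')\ge e_a(J)+1$ for some $a$. For $\lambda\ge1/4$ this gives $y_a\ge2^{-h-2}t\,(\pi_J)_a=2(\pi_J)_a$, which proves (ii). ∎

### B. Two competing units

Take two units, the second marked by primes, and consider

$$\min\{-\lambda-\lambda'\mid y\le\eta,\ \ y'\le\eta',\ \ \lambda+\lambda'\le1\} \tag{4}$$

subject to the constraints of both units. There are $n=4h+2$ variables and $q=6h+2s+3$ constraints. Reading (3) backwards shows that the feasible sets are bounded.

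Let $\Theta=\{\theta\ge0\mid\sum_a\theta_a\le st^N\}$, which contains every $\pi_J$. For $J\in\mathcal J$, define problem $P_J$ by $(\eta,\eta')=(\theta,\pi_J)$ and problem $P'_J$ by $(\eta,\eta')=(\pi_J,\theta)$. These $2^{h+1}$ problems share $c$ and $A$, and their data have $O(s^2k2^k)$ bits per entry.

**Theorem 2 (Lower bound):** Each of the problems $P_J$, $P'_J$ has a constant optimizer on $\Theta$. For every rule for (4), the average number of laws over these problems is at least

$$\frac{2^{k(s-1)}}{2(ek)^s}. \tag{5}$$

Consequently, for every random rule, one of the problems has at least this expected number of laws. Both conclusions remain true if $\sigma$ is only required to be feasible with $\lambda+\lambda'\ge1/2$ on these problems.

*Proof:* Give the unit with fixed resources the point from Lemma 1(i), and set the other unit to zero. This is feasible for every $\theta\in\Theta$ and has the optimal value $-1$.

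For each pair $(I,J)\in\mathcal J^2$, consider the point selected at $(\eta,\eta')=(\pi_I,\pi_J)$. It is the value of the optimizer function of $P_J$ at $\theta=\pi_I$, and also of $P'_I$ at $\theta=\pi_J$. Charge it to $P_J$ if $\lambda\ge1/4$. Otherwise $\lambda'\ge1/4$, and we charge it to $P'_I$.

By Lemma 1(ii), the points charged to one problem have pairwise different patterns in the unit whose resources are $\theta$. Along one affine law, the pattern is determined by the signs of $h$ affine functions on $\mathbb R^s$. A small positive shift of these functions turns each attained pattern into an open cell of a hyperplane arrangement. One law therefore attains at most

$$\sum_{i=0}^s\binom hi\le(eh/s)^s\le(ek)^s$$

patterns [15]. There are $2^{2h}$ charges and $2^{h+1}$ problems, which gives (5). For a random rule, take expectations. ∎

**Corollary 1:** There are linear programs on which every rule needs the following number of laws, for some parametrization with a constant optimizer:

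(i) $\Omega(2^{q/6}/q^2)$, with $s=2$ and $2^{O(q)}$-bit data;

(ii) $\Omega(L^{s-1}/\log^{2s-1}L)$, with fixed $s\ge2$, $L$-bit data and $n,q=O(\log L)$;

(iii) $11^s/512$, with $q\le50s$ and $O(s^2)$-bit data.

*Proof:* For (i) use $q=6k+7$, for (ii) choose $k2^k$ of order $L$, and for (iii) take $k=8$. ∎

**Remark 1:** The minimum norm optimizer is also the least norm minimizer of the objective on the affine space given by its active constraints. It therefore has at most $2^q$ laws. By (i), for $s=2$ no rule improves this worst case by more than a constant factor in the exponent.

### C. One parameter

The following rule and recurrence are adapted from the random facet method [16], [17].

**Proposition 1:** For every $(H,c,A)$ there is a random rule, possibly discontinuous, such that on each one-region problem with $s=1$ the optimizer function is affine on each of at most $e^{\sqrt{8q}}$ intervals covering $\Theta$, in expectation.

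*Proof:* Start from (2). Maintain a set $E$ of inequalities, initially all of them, and a set $F$ of constraints turned into equalities. For each possible pair $(E,F)$, draw in advance an independent uniform $i\in E$. If constraint $i$ is tight at some point of the current set, move it to $F$. Otherwise delete it, which by convexity leaves the set unchanged. When $E=\emptyset$, return the least norm point of the remaining affine space.

On a one-region problem, $x^0$ in (2) can be taken affine in $\theta$. The parameters that follow one sequence of decisions then form an interval $I$, and at termination the output is affine on $I$.

At a given stage, let $I_i\subset I$ be the interval on which $i\in E$ can be tight, and suppose that $\nu$ of these intervals are nonempty. Drawing an $i$ with $I_i=\emptyset$ changes nothing. Otherwise $I$ splits into $I_i$ and the parts to its left and right. On $I_i$, at most $\nu-1$ remaining constraints can be tight. The left parts are nested, and $i'$ can be tight on the left part of $i$ only if its own left part is strictly smaller. The same holds on the right.

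By induction on $|E|$, the expected number of final intervals is at most $T(\nu)$, where $T(0)=1$ and

$$T(\nu)=T(\nu-1)+\frac2\nu\sum_{i<\nu}T(i).$$

The solution is $T(\nu)=\sum_i\binom\nu i2^i/i!\le\sum_i(2\nu)^i/(i!)^2\le e^{\sqrt{8\nu}}$. ∎

## IV. A CONTINUOUS RULE WITH FEW REGIONS

We replace the Euclidean norm by a random piecewise linear version of the logarithmic barrier. Random perturbations are used to bound parametric paths in [18], and the treatment of widely separated scales is inspired by [19].

Throughout this section, $(H,c,A)$ is $L$-bit with bounded optimal sets. We consider one-region problems for which $b$, $S$ and the vertices of $\Theta$ are $L$-bit. Put $d=n+q+s$. The symbol $C_s$ denotes constants depending only on $s$, and $\|\cdot\|$ is the maximum norm. The notation of Section III is no longer in use.

### A. Definition of the rule

Let $W=A\mathcal N$. By (2), the slack vectors $z=\beta-Ax$ of optimal points form the set

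$$Z=(\hat z+W)\cap\mathbb R^q_+,$$

where $\hat z$ is the slack of the minimum norm optimizer. Boundedness implies that $A$ is injective on $\mathcal N$ and that $W\cap\mathbb R^q_+=\{0\}$. It thus suffices to select $z\in Z$.

Let $\mathcal T$ be the family of supports of nonnegative vectors in $W^\perp$. For each $T\in\mathcal T$, fix such a vector and call the corresponding linear form $\ell_T$. It is constant on $Z$. Tucker's theorem, applied to $W$ and to $W+\mathbb R\hat z$, shows that $\mathcal T$ contains $\{1,\dots,q\}$ and the set of coordinates that vanish on $Z$.

Given a one-region problem, let $\vartheta\in\mathbb R_+^{s+1}$ be barycentric coordinates on $\Theta$, extended homogeneously. Then

$$Z(\vartheta)=\Big(\sum_a\vartheta_az^a+W\Big)\cap\mathbb R^q_+,$$

where $z^a$ is any optimal slack at vertex $a$. For nonempty $I\subset\{0,\dots,s\}$, choose $z^I\in Z(\mathbf 1_I)$ with maximal support, and take $z^a=z^{\{a\}}$. Let $T_I\in\mathcal T$ be the zero set of $z^I$, and put $T_\emptyset=\{1,\dots,q\}$.

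The forms $\ell_T$, the vectors $z^I$ and the circuits of $W$ are obtained from linear systems, including KKT systems with a fixed active set. By the standard size bounds [20, Ch. 10], they can be chosen $\log_2\Gamma$-bit, where $\log_2\Gamma=d^{O(1)}L$ depends only on $d$ and $L$. Their nonzero entries then have modulus in $[1/\Gamma,\Gamma]$.

Let $\Lambda=16\lceil C(q^2+\log_2\Gamma)\rceil$ and $Q=2^\Lambda$, with $C$ a large absolute constant. In particular $Q^{1/100}\ge8q\Gamma$. Define

$$g_k=\min\{Q^{q-|T|}\ell_T(\hat z)\mid T\in\mathcal T,\ |T|\ge q-k\},\qquad 0\le k<q .$$

Draw independent $\alpha_i$ uniform on $[0,1]$ and $\gamma_i$ standard normal, for $i=1,\dots,q$. For $0\le j<q\Lambda$, define knots and slopes by

$$\kappa_{ij}=2^{-j-\alpha_i}Q^{1/2}g_{\lfloor j/\Lambda\rfloor},\qquad p_{ij}=2^{j+\alpha_i+\gamma_i}, \tag{6}$$

and put $\kappa_{i,q\Lambda}=0$. The knots are nonincreasing in $j$, and $z_i\le\Gamma g_0\le\kappa_{i0}$ on $Z$. Let $\psi_i$ be the concave function with $\psi_i(0)=0$ and slope $p_{ij}$ on the segment $[\kappa_{i,j+1},\kappa_{ij}]$. The rule selects the solution of

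$$\max_{z\in Z}\ \sum_i\psi_i(z_i). \tag{7}$$

**Lemma 2:** Almost surely, (7) has a unique solution for every $\beta$ with $X^*(\beta)\ne\emptyset$, and the rule is continuous and piecewise affine.

*Proof:* Almost surely $\sum_iw_ip_{i,j_i}\ne0$ for all circuits $w$ and all indices $j_i$. Every feasible circuit direction at an optimum then has a negative derivative, so the optimum is unique. With one variable per segment, (7) is a linear program with fixed matrix and cost. Its right-hand side is continuous and piecewise affine in $\beta$, by Theorem 1. A second application of Theorem 1 completes the proof. ∎

### B. Reduction to finitely many cubes

**Lemma 3:** $\Theta$ can be divided into at most $C_s$ simplices $\Sigma$, independent of $\alpha,\gamma$ and with $C_sd^{O(1)}L$-bit vertices, on each of which all $g_k$ are linear and the order of the $\vartheta_a$ is fixed.

*Proof:* Given $T\in\mathcal T$, let $I=\{a\mid\ell_T(z^a)=0\}$. Then $\ell_T(z^I)=0$, so $T\subset T_I$. Comparing values at the vertices gives $\ell_{T_I}\le q\Gamma^4\ell_T\le Q\ell_T$ on $\Theta$. The minimum defining $g_k$ can therefore be restricted to the at most $2^{s+1}$ sets $T_I$. Cut $\Theta$ by the hyperplanes on which two of these terms, or two coordinates $\vartheta_a$, are equal. Triangulate the cells without adding vertices. ∎

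Fix one simplex $\Sigma$, with barycentric coordinates $\lambda_0,\dots,\lambda_s$. In its interior, each knot is either identically zero or positive, and positive knots decrease strictly. The *state* of $z$ records for each $i$ the knot or open segment containing $z_i$. There are at most $R=(2q\Lambda+1)^q$ states.

By the circuit criterion, optimality of a point of $Z$ depends only on its state. The pairs $(\lambda,z)$ with $\lambda>0$ and a given optimal state thus form a convex set, which by uniqueness is the graph of an affine function. We take as *regions* the closures of the full-dimensional domains of these functions. They are polytopes with disjoint interiors that cover $\Sigma$.

**Lemma 4:** For some integer $D\le C_sd^{O(1)}L$, the following hold with probability at least $1-3/R$:

(a) $\|\gamma\|\le\Lambda/16$;

(b) $|\sum_iw_ip_{i,j_i}|\ge Q^{-1/4}\max_i|w_ip_{i,j_i}|$ for all circuits $w$ and all $0\le j_i<q\Lambda$;

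(c) the interior of every region meets the box $2^{-D}<\lambda_a/\lambda_0<2^D$, $a=1,\dots,s$.

*Proof:* Part (a) fails with probability at most $2qe^{-\Lambda^2/512}$. For given $w$ and indices, a violation of (b) at coordinate $i$ confines $\gamma_i$, conditionally on the other variables, to an interval of length at most $4Q^{-1/4}$. So (b) fails with probability at most $2q(2q\Lambda)^qQ^{-1/4}$. Both bounds are below $1/R$, since $\Lambda\ge Cq^2$.

For (c), put $\omega_i=2^{-\alpha_i}$, which has density at most 3. The graph over a region is described by the simplex constraints on $\lambda$, the equations of $Z$, and at most two bounds on each $z_i$. By Cramer's rule, each coordinate $\lambda_a$ of a vertex equals $P_1(\omega)/P_2(\omega)$. Here $P_1,P_2$ are integer polynomials of degree at most two in each variable, with $C_sd^{O(1)}L$-bit coefficients. They come from a fixed list of at most $C_s8^qR$ pairs.

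A nonzero integer polynomial with these degrees satisfies

$$\Pr\big(|P(\omega)|<\varepsilon^{2q}\big)\le12q\varepsilon,\qquad 0<\varepsilon<1 .$$

To see this, factor it in one variable, exclude the $\varepsilon$-neighborhoods of the at most two roots, and apply induction to the leading coefficient.

Take $\varepsilon=2^{-C_s\Lambda}$. With probability at least $1-1/R$, every nonzero $\lambda_a$ at every vertex is then at least $2^{-C_sd^{O(1)}L}$. The average of $s+1$ affinely independent vertices of a region is an interior point with all $\lambda_a>0$, and gives (c). ∎

Problem (7) is positively homogeneous, so we may set $\lambda_0=1$. The box is covered by $(2D)^s$ *cubes* of the form $\lambda_a=2^{n_a}\xi_a$, with $n_a\in\mathbb Z$ and $\xi\in[1,2]^s$.

### C. Counting on one cube

We first analyze a model with unbroken geometric sequences of knots. Let $M$ have full row rank and $q$ columns, with $\ker M\cap\mathbb R^q_+=\{0\}$. Let $\tilde z(\xi)$ and $G(\xi)>0$ be affine maps into $\mathbb R^q$ with nonnegative coefficients. Assume that $Mz=M\tilde z(\xi)$ has a positive solution for every $\xi\in[1,2]^s$. The *model problem* maximizes, over these solutions, the separable concave function with knots and slopes

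$$2^{-j-\alpha_i}G_i(\xi),\qquad 2^{j+\alpha_i+\gamma_i}/G_i(\mathbf 1),\qquad j\in\mathbb Z. \tag{8}$$

A *label* consists of a column basis $B$ of $M$, a segment for each $i\in B$, and a knot for each $i\notin B$. The knots determine an affine solution $z(\xi)$. The slopes of the segments determine $y_B$, and hence a vector $y$ in the row space of $M$.

The label is *optimal* at $\xi$ if $z_i$ lies in its segment for $i\in B$, and $y_i$ lies between the slopes adjacent to its knot for $i\notin B$. These are the KKT conditions. The objective tends to $-\infty$ as any $z_i\to0$, so only finitely many segments matter near the maximizers. An optimal primal-dual basis of the resulting linear program provides an optimal label at each $\xi$.

Put

$$u_i=\log_2\frac{G_i(\xi)}{z_i},\qquad v_i=\log_2\big(G_i(\mathbf 1)y_i\big),\qquad \delta_i=v_i-u_i .$$

Optimal labels correspond exactly to triples $(B,z,y)$ satisfying

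$$\gamma_i-1\le\delta_i\le\gamma_i\ \ \forall i,\qquad u_i\in\alpha_i+\mathbb Z\ \ (i\notin B),\qquad v_i\in\alpha_i+\gamma_i+\mathbb Z\ \ (i\in B). \tag{9}$$

Let $\mu_i=y_iz_i\in[2^{\delta_i},2^{\delta_i+1}]$ and $K=\max_i\mu_i/\min_i\mu_i$. Any $z'\ge0$ with $Mz'=Mz$ has $y^Tz'=y^Tz$, and therefore

$$z_i'\le qKz_i\quad\text{for all } i. \tag{10}$$

**Lemma 5:** The expected number of labels that are optimal somewhere in $[1,2]^s$ is at most $C_sq^{3s+1}$.

*Proof:* We write the count as an integral of Kac–Rice type, and compare it with the corresponding integral at a fixed parameter.

Fix $\xi$, and let $\Omega_\xi$ be the $q$-dimensional set of positive pairs $(z,y)$ with $Mz=M\tilde z(\xi)$ and $y$ in the row space of $M$. Each of the projections $z\mapsto z_{B^c}$ and $y\mapsto y_B$ has Jacobian $|\det M_B|/\sqrt{\det MM^T}$. With $\tilde M=M\operatorname{diag}(z)$, the Jacobian of $(z,y)\mapsto(u_{B^c},v_B)$ is therefore

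$$J_B=c_M\,\frac{(\det\tilde M_B)^2}{\prod_{i\in B}\mu_i\,\prod_{i=1}^qz_i},$$

where $c_M$ depends only on $M$.

At most one triple satisfies (9) with strict inequalities. Indeed, for such a triple, complementary slackness forces every optimal pair to have the same $z_{B^c}$ and $y_B$, and hence the same $z$ and $y$. The set $B$ is then the set of coordinates not at a knot.

Given $\gamma$, the last two conditions in (9) describe a uniformly shifted integer lattice. Let $f(\delta)=\prod_i\Pr(\delta_i<\gamma_i<\delta_i+1)$. For $\rho\ge0$, the area formula gives

$$\int_{\Omega_\xi}e^{\rho\|\delta\|}f(\delta)\sum_BJ_B\ \le\ \mathbb E\,e^{\rho(\|\gamma\|+1)}\ \le\ 2q\,e^{\rho+\rho^2/2}. \tag{11}$$

Now let $\xi$ vary. The set on which a label is optimal is a polytope. If it is nonempty, choose a vertex. This vertex lies in the relative interior of a face of the cube, of dimension $r\le s$, say. There is then a set $E\subset B$ with $|E|=r$ such that $z_i$ is at an end of its segment for all $i\in E$.

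For $i\in E$, the pair $(u_i,v_i)$ thus lies in the random set given by $u_i\in\alpha_i+\mathbb Z$ and $\delta_i\in\{\gamma_i-1,\gamma_i\}$. With $\phi$ the standard normal density, this set has intensity

$$\phi(\delta_i)+\phi(\delta_i+1)\le2e^{|\delta_i|+1}\Pr(\delta_i<\gamma_i<\delta_i+1).$$

Use the coordinates $\tau_a=\log_2\xi_a$ on the face. Apply the area formula to $(\tau,z,y)\mapsto(u_{B^c\cup E},v_B)$ conditionally on $\gamma_i$, $i\notin E$, and then average. The expected number of labels assigned to this face is at most

$$\int_{[0,1]^r}\int_{\Omega_\xi}\big(2e^{\|\delta\|+1}\big)^rf(\delta)\sum_{B,E}J_B\Big|\det\frac{\partial u_E}{\partial\tau}\Big|, \tag{12}$$

where the derivative is taken at fixed $u_{B^c}$.

Differentiating $Mz=M\tilde z(\xi)$ gives

$$\frac{\partial u_B}{\partial\tau}=\tilde M_B^{-1}\tilde M\,\Xi,\qquad \Xi_{ia}=\frac{\xi_a}{G_i}\frac{\partial G_i}{\partial\xi_a}-\frac{\xi_a}{z_i}\frac{\partial\tilde z_i}{\partial\xi_a}.$$

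The coefficients of $G$ and $\tilde z$ are nonnegative, so (10) yields $|\Xi_{ia}|\le qK$. By the Cauchy–Binet formula and Cramer's rule,

$$\Big|\det\frac{\partial u_E}{\partial\tau}\Big|\le r!\,(qK)^r\sum_{E'}\frac{|\det\tilde M_{B'}|}{|\det\tilde M_B|},$$

where the sum is over $r$-sets $E'$ for which $B'=(B\setminus E)\cup E'$ is a basis. Furthermore,

$$J_B\frac{|\det\tilde M_{B'}|}{|\det\tilde M_B|}\le K^{r/2}\sqrt{J_BJ_{B'}}\le K^{r/2}\,\frac{J_B+J_{B'}}2 .$$

There are at most $q^{2r}$ pairs $(E,E')$, and for each of them $B\mapsto B'$ is injective. The sum in (12) is hence at most $r!\,q^{3r}K^{3r/2}\sum_BJ_B$. Since $K\le2^{2\|\delta\|+1}$, inequality (11) with $\rho=4s$ bounds (12) by $C_sq^{3s+1}$. Summing over the $3^s$ faces completes the proof. ∎

### D. Comparison with the model

Relabel the vertices so that $\vartheta_0\ge\dots\ge\vartheta_s$ on $\Sigma$. Write $T_a=T_{\{0,\dots,a\}}$ and $T_{-1}=T_\emptyset$. These sets decrease with $a$. The coordinates in $T_s$ vanish on every $Z(\vartheta)$, and we delete them from the model. If none remain, the optimizer function is affine.

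For $i\in T_{a-1}\setminus T_a$, put

$$k(i)=q-|T_{a-1}|,\qquad G_i=Q^{1/2}g_{k(i)}.$$

On each cube, use these $G_i$, the map $\tilde z=\sum_a\vartheta_az^a$, and a matrix $M$ with kernel $\{w\in W\mid w_{T_s}=0\}$. The coefficients in $\xi$ are nonnegative, being positive multiples of values at vertices of $\Sigma$. The two positivity assumptions of the model are verified in the next proof.

**Lemma 6:** If (a) and (b) hold, every optimal label of the model gives the solution of (7), with the same knots and segments.

*Proof:* With $\vartheta_{s+1}=0$, the point $\bar z=\sum_a(\vartheta_a-\vartheta_{a+1})z^{\{0,\dots,a\}}$ lies in $Z(\vartheta)$. It satisfies $\bar z_i\ge\vartheta_a/\Gamma$ for $i\notin T_a$, and $\bar z_i\le\Gamma\vartheta_a$ for $i\in T_{a-1}$. In particular it is positive outside $T_s$, and on $Z(\vartheta)$

$$\ell_{T_{a-1}}\le q\Gamma^2\vartheta_a,\qquad \ell_T\ge\vartheta_a/\Gamma^2\ \text{ if }T\not\subset T_a. \tag{13}$$

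Fix $i\in T_{a-1}\setminus T_a$, and let $k'(i)$ be the least $k$ with $g_k=g_{k(i)}$ at the current parameter. Then $g_{k(i)}=Q^{k'(i)}\ell_T$ for some $T$ with $|T|=q-k'(i)\ge|T_{a-1}|>|T_a|$. By (13),

$$Q^{k'(i)+1/2}\vartheta_a/\Gamma^2\le G_i\le Q^{k(i)+1/2}q\Gamma^2\vartheta_a .$$

In particular $G_i>0$.

Let $z$ come from an optimal label. By (9) and (a), $K\le4Q^{1/8}$. Applying (10) to $\bar z$, and using $z_i\le\Gamma\ell_{T_{a-1}}$, gives

$$Q^{-1/6}\vartheta_a\le z_i\le Q^{1/6}\vartheta_a .$$

A model segment $j$ containing $z_i$ has $G_i/(4z_i)\le2^j\le G_i/z_i$. Hence

$$\big(k'(i)+\tfrac14\big)\Lambda\le j\le\big(k(i)+\tfrac34\big)\Lambda. \tag{14}$$

Since $g_k$ is constant for $k'(i)\le k\le k(i)$, the endpoints of this segment in (6) and (8) coincide.

It remains to compare the slopes. Suppose that $G_i(\mathbf 1)<G_{i'}(\mathbf 1)$. The function $G_{i'}-G_i$ is linear and nonnegative on $\Sigma$, so it is positive throughout the interior. This implies $k'(i)>k(i')$. By (14) and (a), the slopes on segments containing $z_i$ and $z_{i'}$ satisfy $p_{i',j_{i'}}\le2Q^{-3/8}p_{i,j_i}$.

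Let $w$ be a feasible circuit direction at $z$. It vanishes on $T_s$, and its derivative in (7) is $\Delta=\sum_iw_ip_{i,j_i}$. Multiply its derivative in the model by the least $G_i(\mathbf 1)$ on the support of $w$, and call the result $\Delta'$. Then $\Delta'\le0$. Only terms with larger $G_i(\mathbf 1)$ differ between the two sums, so

$$|\Delta-\Delta'|\le2q\Gamma^2Q^{-3/8}\max_i|w_ip_{i,j_i}|<|\Delta|$$

by (b). Hence $\Delta<0$, and $z$ solves (7). ∎

**Theorem 3 (Upper bound):** Let $(H,c,A)$ be $L$-bit with bounded optimal sets, and let $s\ge1$. There is a random rule, depending only on $H,c,A,s,L$, that is almost surely continuous and piecewise affine and has the following property. For every one-region problem with $L$-bit $b$, $S$ and vertices of $\Theta$, the optimizer function has a representation by polytopes with disjoint interiors whose expected number is at most

$$C_s(n+q)^{O(s)}L^s .$$

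*Proof:* Use rule (7) and Lemma 2. Fix $\Sigma$ and suppose that (a)–(c) hold. Every region then has a full-dimensional intersection with the optimality polytope of some label in one of the $(2D)^s$ cubes. In the interior of that polytope the state is constant, and by Lemma 6 it is the state of the region. Different regions thus give different pairs of cube and label.

By Lemma 5, the expected number of such pairs is at most $(2D)^sC_sq^{3s+1}$. If one of (a)–(c) fails, there are at most $R$ regions, which by Lemma 4 adds at most 3 to the expectation. Now sum over the simplices of Lemma 3. ∎

**Remark 2:** Theorem 3 bounds the size of the representation. No claim is made about the cost of evaluating the $g_k$, or about a single deterministic rule that works for all parametrizations.

## V. EXAMPLE

A standard tent map construction, in the spirit of [5], [6], shows that the minimum norm rule does not have the property in Theorem 3. Let $H=0$, $c=0$ and $\Theta=[0,1]$. Write $x_r=4^{-r}(1+y_r)$ and $y_0=\theta$, and impose

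$$|2y_{r-1}-1|\le y_r\le1,\qquad r=1,\dots,n .$$

There are $3n$ constraints with $O(n)$-bit data, and $y_1=\dots=y_n=1$ is optimal for all $\theta$.

At the minimum norm point, every lower bound is tight. Otherwise, take the last $r$ with slack, decrease $y_r$ by a small $\varepsilon$, and keep the later lower bounds tight. This changes $y_{r+i}$ by at most $2^i\varepsilon$. To first order, the squared Euclidean norm changes by at most

$$16^{-r}\varepsilon\Big(-2+4\sum_{i\ge1}8^{-i}\Big)<0,$$

which is a contradiction.

Thus $y_n$ is the $n$-fold iterate of $\theta\mapsto|2\theta-1|$, and the minimum norm rule has $2^n$ laws. Rule (7) is also continuous and pointwise, and has $n^{O(1)}$ regions in expectation.

## VI. CONCLUSIONS

Uniqueness obtained by a pointwise choice has a cost that no change of norm or solver removes. With two parameters and large coefficients, every such rule can turn a problem with a constant optimizer into one with exponentially many laws.

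For fixed $s\ge2$, consider $L$-bit one-region problems with bounded optimal sets and $n,q=O(\log L)$. The best worst-case expected number of regions for a random rule lies between $L^{s-1-o(1)}$ and $L^{s+o(1)}$, whether or not continuity is required. We have not closed this gap. We also leave open whether Theorem 3 holds for a deterministic rule, and whether one parameter allows a bound polynomial in $q$ alone.

## REFERENCES

[1] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, vol. 38, 2002.

[2] J. Spjøtvold, P. Tøndel, and T. A. Johansen, "Unique polyhedral representations of continuous selections for convex multiparametric quadratic programs," in *Proc. American Control Conf.*, 2005.

[3] J. Spjøtvold, P. Tøndel, and T. A. Johansen, "Continuous selection and unique polyhedral representation of solutions to convex parametric quadratic programs," *J. Optim. Theory Appl.*, vol. 134, 2007.

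[4] C. N. Jones, E. C. Kerrigan, and J. M. Maciejowski, "Lexicographic perturbation for multiparametric linear programming with applications to control," *Automatica*, vol. 43, 2007.

[5] K. G. Murty, "Computational complexity of parametric linear programming," *Math. Program.*, vol. 19, 1980.

[6] B. Gärtner, M. Jaggi, and C. Maria, "An exponential lower bound on the complexity of regularization paths," arXiv:0903.4817.

[7] L. Nemesch, S. Ruzika, C. Thielen, and A. Wittmann, "Approximation algorithms for right-hand-side parametric linear programming problems," arXiv:2611.09378, 2026.

[8] A. E. Black and L. Xue, "Any proof of polynomial Hirsch must be completely incoherent," arXiv:2607.11628, 2026.

[9] O. L. Mangasarian, "A simple characterization of solution sets of convex programs," *Oper. Res. Lett.*, vol. 7, 1988.

[10] R. T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*. Univ. North Carolina Press, 1969.

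[11] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[12] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, vol. 26, 2001.

[13] V. Kaibel and K. Pashkovich, "Constructing extended formulations from reflection relations," in *Proc. IPCO*, 2011.

[14] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM J. Appl. Algebra Geom.*, vol. 2, 2018.

[15] R. C. Buck, "Partition of space," *Amer. Math. Monthly*, vol. 50, 1943.

[16] G. Kalai, "A subexponential randomized simplex algorithm," in *Proc. STOC*, 1992.

[17] J. Matoušek, M. Sharir, and E. Welzl, "A subexponential bound for linear programming," *Algorithmica*, vol. 16, 1996.

[18] J. A. Kelner and D. A. Spielman, "A randomized polynomial-time simplex algorithm for linear programming," in *Proc. STOC*, 2006.

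[19] S. A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix," *Math. Program.*, vol. 74, 1996.

[20] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.
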